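# The Normalized Inverse-Gaussian Process Is Not a Limit of Independent Stick-Breaking Priors

Claude

*Autonomous unpublished manuscript*

When the normalized inverse-Gaussian (N–IG) process was introduced, it was described as a prior that stick-breaking cannot produce. The classical characterizations support this claim only for atoms listed in size-biased order. We prove it for every order, and show that approximation fails as well. The N–IG process with a diffuse base measure lies outside the weak closure of the species sampling models with independent stick-breaking variables, whatever the distributions of those variables. Hence, at some finite sample size, all such priors stay a fixed total variation distance away from it. This holds for the sample partition and for data from a normal location mixture, although the constants are not explicit. The theorem covers the Poisson–Kingman models whose Lévy density is of stable type at zero and has a power tail, and whose total mass is reweighted to have an exponential or stretched exponential tail. These include all normalized generalized gamma processes except the Dirichlet and stable ones. We also classify exact representations, with independent variables in $(0,1)$, for homogeneous normalized random measures whose small jumps have positive index or are of gamma type. Only the Dirichlet and normalized stable processes have one.

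KEY WORDS: Bayesian nonparametrics; Neutral to the right process; Normalized random measure; Poisson–Kingman model; Species sampling model; Stick-breaking.

## 1. INTRODUCTION

The Dirichlet process has two familiar constructions. One normalizes a gamma process. The other, due to Sethuraman (1994), assigns to iid locations the weights

$$P_k=V_k\prod_{j<k}(1-V_j),\qquad k\ge1, \tag{1}$$

with independent beta variables $V_k$. The first construction led to the normalized random measures of Kingman (1975) and Regazzini, Lijoi, and Prünster (2003). The second led to the stick-breaking priors of Ishwaran and James (2001), in which the $V_k$ remain independent but their laws are chosen by the modeler. Independence is what makes the latter convenient in computation. Since infinitely many distributions are free, it is natural to ask whether normalization offers anything that independent sticks cannot deliver, at least to any required accuracy.

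Lijoi, Mena, and Prünster (2005, sec. 3.2) stated, without proof, that their N–IG process cannot be obtained by stick-breaking. Representations with dependent variables were later given by Favaro, Lijoi, and Prünster (2012); see also Cerquetti (2026). As for independent variables, Pitman (1996) showed that positive weights (1) that sum to one and are in size-biased order must be those of a Pitman–Yor process. Gnedin, Haulk, and Pitman (2009) weakened independence to independence of the first variable from the others. Gil-Leyva, Lijoi, Mena, and Prünster (2026) replaced it by the Markov property, under mild conditions. All three results assume size-biased order, although a prior does not depend on how its atoms are listed. None addresses approximation.

This article shows that no sequence of independent stick-breaking priors converges to the N–IG process with a diffuse base measure. The $V_k$ may have arbitrary laws on $[0,1]$, and no order is prescribed. The same holds for the Poisson–Kingman models satisfying the two tail conditions of Section 3.1.

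The difficulty is that limits form a much larger class than (1), and a limit need not have a first stick. The proper limits turn out to be the ranked atoms of the neutral to the right processes of Doksum (1974). The homogeneous members of that class have explicit partition probabilities (Gnedin and Pitman 2005; James 2006). Here we must allow inhomogeneous intensities and fixed atoms, so there is no parametric formula to compare with. Instead we tilt the prior toward samples with few clusters. Independence then forces the large atoms into separate, nearly deterministic windows of the ordering. This yields a functional equation that has no solution.

Section 2 identifies the limits of stick-breaking priors. Section 3 contains the main theorem, and Section 4 its consequences for finite samples. Section 5 treats exact representations of normalized random measures, under conditions on the small jumps alone. Proofs are in the Appendix.

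## 2. STICK-BREAKING PRIORS AND THEIR LIMITS

### 2.1 Ranked Weights

Let $\nabla$ be the set of sequences $p_1\ge p_2\ge\cdots\ge0$ with $\sum p_i\le1$. It is compact in the product topology. A law $\pi$ on $\nabla$ and a base measure $P_0$ define the species sampling model

$$\tilde P=\sum_i p_i\delta_{Z_i}+\Big(1-\sum_i p_i\Big)P_0, \tag{2}$$

where $p\sim\pi$ and the $Z_i$ are iid from $P_0$, independently of $p$. We call $\pi$ *proper* if $\sum p_i=1$ almost surely.

A sample from (2) is obtained by drawing an exchangeable partition determined by $\pi$ and giving its blocks iid labels from $P_0$. We use Kingman's correspondence (Pitman 2006, chap. 2): the laws of the partitions of $\{1,\dots,n\}$, $n\ge1$, determine $\pi$, and they converge for every $n$ if and only if the corresponding laws on $\nabla$ converge weakly.

Let $\mathscr S$ be the set of laws of the decreasing rearrangement of (1), where $V_1,V_2,\dots$ are independent with values in $[0,1]$. Truncated constructions are included. Write $\overline{\mathscr S}$ for its weak closure.

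### 2.2 Relationship to Neutral to the Right Processes

For a random probability measure $F$ on $[0,1]$, put $R_t=F(t,1]$. Following Doksum (1974), $F$ is *neutral to the right* (NTR) if, for all $t_1<\dots<t_k$, the vector $(R_{t_1},\dots,R_{t_k})$ is distributed as the successive products of $k$ independent $[0,1]$-valued variables. No homogeneity is assumed, and fixed atoms are allowed.

**Proposition 1.** A proper law $\pi$ belongs to $\overline{\mathscr S}$ if and only if it is the law of the ranked atoms of an NTR random probability measure on $[0,1]$.

## 3. THE NORMALIZED INVERSE–GAUSSIAN PROCESS AND RELATED PRIORS

### 3.1 The Main Result

Let $J_1\ge J_2\ge\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $\rho(x)\,dx$. Let $T=\sum J_i$ have density $f$ and distribution function $G$. Reweight the law of the process by a factor $h(T)\ge0$ with mean one. The law $\pi$ of $(J_i/T)$ after reweighting is a Poisson–Kingman law (Pitman 2003). We impose two conditions.

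(A1) The function $\rho$ is bounded on compact subsets of $(0,\infty)$. For some $\sigma\in(0,1)$ and $\kappa,a_0,a_\infty>0$,

$$\rho(x)\sim a_0x^{-1-\sigma}\quad(x\to0),\qquad \rho(x)\sim a_\infty x^{-1-\kappa}\quad(x\to\infty).$$

(A2) After reweighting, $-\log\Pr(T>t)\sim bt^r$ as $t\to\infty$, for some $b>0$ and $0<r\le1$.

**Theorem 1.** Under (A1) and (A2), $\pi\notin\overline{\mathscr S}$. Equivalently, $\pi$ is not the law of the ranked atoms of any NTR random probability measure.

Taking $h(t)\propto e^{-bt}$ gives the normalized random measure with Lévy density $e^{-bx}\rho(x)$. Condition (A2) then holds with $r=1$, because $f\sim\rho$ at infinity (see Section A.2). The N–IG process with total mass $a>0$ is the case

$$\rho(x)=a(2\pi)^{-1/2}x^{-3/2},\qquad b=1/2 .$$

More generally, $\rho(x)\propto x^{-1-\sigma}$ gives every normalized generalized gamma process with $0<\sigma<1$ and $b>0$ (Lijoi, Mena, and Prünster 2007). Some condition like (A2) is needed. Indeed, with the same $\rho$, the choice $h(t)\propto t^{-\theta}$ gives the Pitman–Yor weights, which belong to $\mathscr S$ (Perman, Pitman, and Yor 1992).

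### 3.2 The Prior When the Diversity Is Small

Rescale the jumps so that $a_0=\sigma$. For a measure $\mu$ with atoms of sizes $p_i$, define

$$D_\epsilon(\mu)=\frac\epsilon\sigma\sum_ip_i^{\sigma+\epsilon},\qquad L(\mu)=\liminf_{\epsilon\downarrow0}D_\epsilon(\mu).$$

Under $\pi$ we have $\#\{i:p_i>x\}\sim(Tx)^{-\sigma}$ almost surely as $x\to0$. Hence $D_\epsilon$ converges to $L=T^{-\sigma}$. Up to a constant, this is the diversity of Pitman (2003), which governs the number of clusters in large samples.

For $\lambda>0$, let $Q_\lambda$ be the law obtained by a further reweighting proportional to $e^{-\lambda L}$. We use the same symbol for its expectation. Put

$$g=\frac r{\sigma+r},\qquad \ell=\ell(\lambda)=\Big(\frac{br}{\sigma\lambda}\Big)^{1-g},\qquad u=u(\lambda)=\ell^{1/\sigma}.$$

As $\lambda\to\infty$ we have $\lambda\ell\to\infty$ and, because $r\le1$,

$$\lambda\ell u=O(1). \tag{3}$$

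A quantity is called *negligible* if it is $O(\lambda^{-j})$ for every $j$.

Let $\Delta_n$ be the open simplex of positive probability vectors of length $n$. A *test function* is a nonnegative continuous function $\varphi$ on $\Delta_n$ with compact support. Define

$$N(\varphi,x;\mu)=\sum\varphi\Big(\frac{p_{i_1}}s,\dots,\frac{p_{i_n}}s\Big)\mathbf 1\{s>1-x\},\qquad s=p_{i_1}+\dots+p_{i_n},$$

where the sum is over ordered $n$-tuples of distinct atoms of the probability measure $\mu$. For $x\le1/2$, it is bounded by a constant depending only on $\varphi$. Finally, set

$$I_n(\varphi)=a_\infty^{\,n-1}\int_{\Delta_n}\varphi(y)\prod_{j=1}^ny_j^{-1-\kappa}\,dy_1\cdots dy_{n-1},$$

with $I_1(\varphi)=\varphi(1)$.

**Proposition 2.** Assume (A1) and (A2), and let $\lambda\to\infty$.

(i) For every $\eta>0$, the probability $Q_\lambda(|L/\ell-1|>\eta)$ is negligible.

(ii) For every $n\ge1$, every $C>0$, and every test function $\varphi$ on $\Delta_n$,

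$$u^{-\kappa(n-1)}\,Q_\lambda N(\varphi,Cu;\cdot)\longrightarrow G(C)\,I_n(\varphi).$$

Thus a single atom typically carries all but $O(u)$ of the mass, and each further large atom costs a factor of order $u^\kappa$.

### 3.3 The Order of the Large Atoms

An NTR representation would put these large atoms in some order. The next result, which is the core of the proof, gives the probability that each of them comes first.

**Proposition 3.** Assume (A1) and (A2), and suppose that $\pi$ is the law of the ranked atoms of an NTR random probability measure. Then there is a measurable $\omega:(0,1)\to[0,1]$ such that, for every $n\ge2$,

$$\sum_{i=1}^n\omega(y_i)(1-y_i)^{\kappa g(n-2)}=1\qquad\text{for almost every }y\in\Delta_n. \tag{4}$$

For the N–IG process, $\kappa g=1/3$. If the exponent were zero, then size-biased order, $\omega(y)=y$, would solve (4). With a positive exponent, the equations for $n=3$ and $n=4$ are incompatible, and Theorem 1 follows.

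## 4. SAMPLE PARTITIONS AND MIXTURE MODELS

The proof of Theorem 1 uses rare events and infinitely many atoms. By compactness, the conclusion is nevertheless visible in samples of a fixed size. Consider the normal location mixture

$$Y_i\mid X_i\overset{\text{ind}}\sim\mathrm N(X_i,1),\qquad X_i\mid\tilde P\overset{\text{iid}}\sim\tilde P, \tag{5}$$

with $\tilde P$ as in (2).

**Proposition 4.** Let $\pi$ satisfy (A1) and (A2), and let $P_0$ be a diffuse probability measure on $\mathbb R$. There are $n_0$ and $\varepsilon_0>0$ with the following properties, for every $n\ge n_0$, every $\pi'\in\mathscr S$, and every probability measure $P_0'$ on $\mathbb R$.

(i) The laws of the partition of $\{1,\dots,n\}$ under $\pi$ and $\pi'$ are at total variation distance at least $\varepsilon_0$.

(ii) The marginal laws of $(Y_1,\dots,Y_n)$ in (5) under $(\pi,P_0)$ and $(\pi',P_0')$ are at total variation distance at least $\varepsilon_0$.

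Moreover, no sequence of priors (2) with weights in $\mathscr S$ converges weakly to the prior defined by $(\pi,P_0)$.

The gap therefore persists however the truncation level, the laws of the sticks, and the base measure are tuned, even if the tuning depends on $n$.

## 5. EXACT REPRESENTATIONS OF NORMALIZED RANDOM MEASURES

For exact representations, no assumption on the large jumps is needed. Let $\nu$ be a measure on $(0,\infty)$ with infinite total mass and $\int\min(1,x)\,\nu(dx)<\infty$. Write

$$\bar\nu(x)=\nu[x,\infty),\qquad \psi(z)=\int(1-e^{-zx})\,\nu(dx).$$

The weights of the associated homogeneous normalized random measure are the points of a Poisson process with intensity $\nu$, divided by their sum. Consider two conditions.

(B1) For some $\delta>0$, the function $x^\delta\bar\nu(x)$ is unbounded as $x\to0$. That is, the Blumenthal–Getoor index is positive.

(B2) As $z\to\infty$, $z\psi'(z)\to\theta\in(0,\infty)$. This holds if $\nu$ has a density asymptotic to $\theta/x$ at zero.

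**Theorem 2.** Assume (B1) or (B2). The ranked normalized weights have the law of the ranked weights (1), for some independent $V_k$ with values in $(0,1)$, if and only if $\nu$ is a stable or a gamma Lévy measure.

Neither condition requires $\nu$ to have a density.

## 6. CONCLUDING REMARKS

The N–IG process has clustering behavior that independent sticks cannot reproduce, even in the limit. Independence is the essential restriction. Every law on $\nabla$ is a weak limit of finite mixtures of deterministic stick-breaking sequences, so a hyperprior on the sticks can remove the gap.

Two questions remain open. The constants in Proposition 4 come from compactness, and we do not know how large the gap is for common parameter values. Also, Theorem 1 does not describe all Poisson–Kingman laws in $\overline{\mathscr S}$. When $T$ has a polynomial tail, the concentration in Proposition 2(i) is lost, and another argument is needed.

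## APPENDIX: PROOFS

We repeatedly use the Mecke formula and its iterates (Last and Penrose 2017, chap. 4). For a Poisson process $\xi$ with intensity $\nu$ and any measurable $H\ge0$,

$$\mathrm E\sum_{x\in\xi}H(x,\xi-\delta_x)=\mathrm E\int H(x,\xi)\,\nu(dx).$$

### A.1 Proof of Proposition 1

If $F$ is NTR, its masses on consecutive intervals have the form (1) with independent variables. As the mesh tends to zero, the ranked masses converge to the ranked atoms. This proves one implication.

Conversely, let $\pi_m\in\mathscr S$ converge to a proper $\pi$. By truncation, we may assume that each $\pi_m$ uses finitely many sticks. The unassigned mass tends to zero in probability because $\pi$ is proper, so we may give it to a last stick with $V=1$. Discard the sticks with $\mathrm EP_k=0$.

Divide $[0,1]$ into consecutive intervals of lengths $\mathrm EP_k$, with midpoints $t_k$. Then $F_m=\sum P_k\delta_{t_k}$ is NTR. For $j<k$, independence gives

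$$\mathrm E[P_jP_k]\le\frac{\mathrm EP_j\,\mathrm EP_k}{\mathrm E\prod_{i\le j}(1-V_i)}\le\frac{\mathrm EP_j\,\mathrm EP_k}{1-t_k}.$$

For fixed $j$, the intervals with $0<t_k-t_j<\delta$ have total length at most $2\delta$. Those with $t_k>1-\sqrt\delta$ have total length at most $2\sqrt\delta$. Treating the latter separately, we obtain

$$\mathrm E\sum_{j<k}P_jP_k\mathbf 1\{t_k-t_j<\delta\}\le4\sqrt\delta. \tag{A.1}$$

Along a subsequence, the ranked weights and their locations converge jointly in law to some $(p_i,z_i)_{i\ge1}$. Since $\sum p_i=1$, the measures $F_m$ converge in law to $F=\sum p_i\delta_{z_i}$. By (A.1) and Fatou's lemma, positive weights have distinct locations almost surely. Hence the ranked atoms of $F$ have law $\pi$.

At points that are not fixed atoms of $F$, the NTR property passes to the limit, since the laws of the independent factors have convergent subsequences. Right continuity and the same compactness argument extend it to all points. ∎

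### A.2 Proof of Proposition 2

(i) Put $\gamma=r/\sigma$, so that $b\ell^{-\gamma}=\lambda\ell/\gamma$. By (A2), for fixed $x>0$,

$$\Pr(L\le x\ell)=\exp\{-\lambda\ell(x^{-\gamma}/\gamma+o(1))\}.$$

Hence $\mathrm Ee^{-\lambda L}\ge\exp\{-\lambda\ell(1+1/\gamma+o(1))\}$. The contribution of $x\le L/\ell\le x'$ to this expectation is at most

$$\exp\{-\lambda\ell(x+x'^{-\gamma}/\gamma+o(1))\},$$

and that of $L/\ell>K$ is at most $e^{-K\lambda\ell}$. The function $x+x^{-\gamma}/\gamma$ has its unique minimum at 1. Take $K$ large and cover $[0,K]\setminus(1-\eta,1+\eta)$ by finitely many short intervals. This gives a bound $e^{-c\lambda\ell}$ with $c>0$, which is negligible.

(ii) We first show that $f\sim\rho$ at infinity, an instance of the classical principle of a single large jump. By (A1), the characteristic function of $T$ before reweighting is integrable, so $f$ is bounded and continuous. The Mecke formula gives

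$$tf(t)=\int_0^tx\rho(x)f(t-x)\,dx .$$

The range $x>t/2$ contributes $(1+o(1))t\rho(t)$, by dominated convergence. The remaining range contributes $o(t)\sup_{[t/2,t]}f$. Therefore

$$t^{1+\kappa}f(t)=a_\infty+o(1)+o(1)\sup_{s\le t}s^{1+\kappa}f(s).$$

It follows that the left side is bounded, and then that it converges to $a_\infty$.

Reweighting does not change the conditional law given $T=t$. Under that law, consider ordered $n$-tuples of jumps with sum $t-s$ and proportions $y\in\Delta_n$. By the Mecke formula, their intensity in $(y,s)$ is

$$(t-s)^{n-1}\prod_{j=1}^n\rho((t-s)y_j)\,\frac{f(s)}{f(t)}\;\sim\;(a_\infty t^{-\kappa})^{n-1}\prod_{j=1}^ny_j^{-1-\kappa}\,f(s).$$

The equivalence is uniform for bounded $s$ and for $y$ in compact sets. Multiply by $\varphi(y)$ and integrate over $y$ and $s<Cut$. By (i), $uT$ is arbitrarily close to 1 outside an event of negligible probability. Since $N$ is bounded, the result follows. ∎

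### A.3 Proof of Proposition 3

Let $F$ be NTR with ranked atoms of law $\pi$, and let $Q_\lambda$ now denote the law of $F$ reweighted by $e^{-\lambda L}$. When $R_t>0$, put

$$F^t=F(\cdot\cap(t,1])/R_t,\qquad L_t=L(F^t).$$

Set $L_t=0$ otherwise. Throughout, $C\ge1$ is fixed while $\lambda\to\infty$. Note that $G(C)>0$.

*Step 1: A deterministic clock.* Let $t_0=\inf\{t:\Pr(R_t<1)>0\}$. Then $F[0,t_0)=0$, so $R_{t_0}\ge1-p_1>0$ almost surely. Fix $t_1>t_0$ with $\Pr(R_{t_1}>0)>0$.

In the definition of NTR, write each factor as a Bernoulli variable times an independent positive variable. This shows that on $[0,t_1]$ the process $R_t$ has the law of $R'_t\mathbf 1\{t<\tau\}$. Here $R'$ has the law of $R$ given $R_{t_1}>0$, the time $\tau$ is independent of $R'$, and $-\log R'$ is finite and nondecreasing with independent increments. Its jumps consist of independent fixed jumps and an independent Poisson process (Kingman 1967).

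Put $V'_s=1-R'_s/R'_{s-}$, with $R'_{0-}=1$, and

$$c(t)=\limsup_{\epsilon\downarrow0}\frac\epsilon\sigma\sum_{s\le t}(V'_s)^{\sigma+\epsilon}.$$

Deleting finitely many jumps does not change $c(t)$, so it is almost surely constant by the zero–one law. By monotonicity, $c$ is almost surely a deterministic nondecreasing function on all of $[0,t_1]$.

Let $A_t=\limsup_{\epsilon\downarrow0}D_\epsilon(F|_{[0,t]})$. We have

$$D_\epsilon(F)=D_\epsilon(F|_{[0,t]})+R_t^{\sigma+\epsilon}D_\epsilon(F^t),$$

and the left side converges. Also, $F\{s\}=R_{s-}V'_s$ for $s<\tau$. Therefore, almost surely, for all $t\le t_1$,

$$L=A_t+R_t^\sigma L_t,\qquad R_{t-}^\sigma\,c(t)\le A_t\le c(t). \tag{A.2}$$

In particular, $c$ is finite.

Given $R_t>0$, the measure $F^t$ is independent of $F|_{[0,t]}$. Denote its law by $\Lambda_t$. Put $Z_t(\lambda)=\int e^{-\lambda L}\,d\Lambda_t$, and let $Q_{t,\lambda}$ be $\Lambda_t$ reweighted by $e^{-\lambda L}$. Both $F^t$ and $\Lambda_t$ are weakly right continuous in $t$. Approximation from the right thus extends the independence to stopping times. By (A.2), for any stopping time $\zeta$, on $\{\zeta\le t_1,\,R_\zeta>0\}$,

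$$\text{under }Q_\lambda,\text{ given the past up to }\zeta,\quad F^\zeta\sim Q_{\zeta,\,\lambda R_\zeta^\sigma}. \tag{A.3}$$

Fix $\delta>0$, and call $t$ *early for* $\lambda$ if $t\le t_1$ and $c(t)\le(1-\delta)\ell(\lambda)$. Steps 2 and 3 apply to arbitrary sequences of early times, so their conclusions are uniform in $t$.

*Step 2: The dominant atom does not occur early.* We claim that, for early $t$,

$$Q_\lambda(R_t\le Cu)\to0,\qquad\liminf Q_\lambda(R_t>1-Cu)\ge G(C). \tag{A.4}$$

If $p_1>1-Cu$, then one of these two events occurs. So the second assertion follows from the first and Proposition 2(ii) with $n=1$.

Suppose first that $\limsup t\le t_0$. By Proposition 2 with $n=2$, the event $\{p_1\le2/3,\ L\le\eta/4\}$ has positive probability for every $\eta>0$. On it, eventually $R_t\ge1/4$, and hence $L_t\le\eta$. Thus $\liminf\Lambda_t(L\le\eta)>0$ for every $\eta$, which gives

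$$Z_t(C^\sigma\lambda\ell)\ge e^{-o(\lambda\ell)}.$$

By (A.2) and Proposition 2(i), $R_t^\sigma L_t\ge\delta\ell/2$ outside an event of negligible probability. This excludes $R_t=0$. On $\{0<R_t\le Cu\}$ we have $\lambda R_t^\sigma\le C^\sigma\lambda\ell$. There, by (A.3), the inequality $R_t^\sigma L_t\ge\delta\ell/2$ has conditional probability at most

$$e^{-\delta\lambda\ell/2}/Z_t(C^\sigma\lambda\ell)\to0.$$

This proves (A.4) when $\limsup t\le t_0$.

It remains to show that $c>0$ on $(t_0,t_1]$, for then every sequence of early times has $\limsup t\le t_0$. Suppose that $c(s)=0$ for some $s>t_0$. Then $L=R_s^\sigma L_s$, and $R_s>0$ almost surely. Choose $x<x'<1$ with $\Pr(R_s\le x)>0$. With $Z(\lambda)=\mathrm Ee^{-\lambda L}$,

$$Q_\lambda(R_s\ge x')\le\frac{Z_s(\lambda x'^\sigma)}{Z(\lambda)}\le\frac{Z(\lambda(x'/x)^\sigma)}{\Pr(R_s\le x)\,Z(\lambda)}\to0,$$

because $\lambda L\to\infty$ in $Q_\lambda$-probability. The same holds at every point of $(t_0,s]$, and all these points are early. Letting $t\downarrow t_0$ slowly gives $Q_\lambda(R_t>1-Cu)\to0$. This contradicts the case already proved.

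*Step 3: Restarting at an early time.* Let $t$ be early and $0<\eta<1$. Put

$$B=\{R_t>1-Cu\},\qquad W=\{\mu:|L(\mu)+c(t)-\ell|\le\eta\ell\}.$$

We claim that

$$Q_{t,\lambda}(W^c)\ \text{is negligible}, \tag{A.5}$$

and that, uniformly over functionals $0\le\Psi\le1$,

$$Q_\lambda[\Psi(F^t);B]=e^{O(\eta)}\,Q_\lambda(B)\,Q_{t,\lambda}\Psi+\text{a negligible term}. \tag{A.6}$$

On $B$, (A.2) places $L$ between $(1-Cu)(c(t)+L_t)$ and $c(t)+L_t$. With $\lambda'=\lambda R_t^\sigma$, Proposition 2(i) and (A.3) therefore show that

$$Q_\lambda[Q_{t,\lambda'}(W^c);B]\ \text{is negligible}. \tag{A.7}$$

On $B$ we have $0\le\lambda-\lambda'\le Cu\lambda$. By (A.4), $Q_{t,\lambda'}(W^c)$ is negligible for some deterministic $\lambda'$ in this range. The density of $Q_{t,\lambda}$ with respect to $Q_{t,\lambda'}$ is proportional to $e^{-(\lambda-\lambda')L}$. This function is at most 1, and by (3) it is bounded away from zero on $W$. This proves (A.5).

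For every $\lambda'$ in the range, (3) also shows that $(\lambda-\lambda')L$ varies by $O(\eta)$ on $W$. Hence $Q_{t,\lambda'}(\cdot\mid W)$ and $Q_{t,\lambda}(\cdot\mid W)$ agree up to a factor $e^{O(\eta)}$. Together with (A.3), (A.5), and (A.7), this gives (A.6).

*Step 4: The position of the first large atom.* From now on, let

$$\zeta=\inf\{t:R_t\le1-Cu\},\qquad q=R_\zeta,\qquad\lambda'=\lambda q^\sigma.$$

Fix $\varepsilon>0$. We claim that on $\{\varepsilon\le q\le1-\varepsilon\}$, outside an event of negligible probability,

$$\zeta\le t_1\qquad\text{and}\qquad g\,\ell(\lambda)<c(\zeta)<g\,\ell(\lambda'). \tag{A.8}$$

If $\zeta>t_1$, then $L\ge(1-Cu)c(t_1)$. This has negligible probability, since $c(t_1)>0$. Otherwise $(1-Cu)c(\zeta)\le A_\zeta\le L$, so we may assume that $c(\zeta)/\ell$ is below any prescribed constant greater than 1.

Put $x=q^\sigma$. Then $\ell(\lambda')=\ell x^{g-1}$, and $x$ is bounded away from 0 and 1. Hence $\zeta$ is early for $\lambda'$, with a $\delta$ depending only on $\varepsilon$. Apply (A.3) and (A.5) to $L_\zeta$, and Proposition 2(i) to $L$. Outside an event of negligible probability, (A.2) becomes

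$$\ell=c(\zeta)+x\{\ell x^{g-1}-c(\zeta)\}+O(\eta\ell).$$

Thus

$$\frac{c(\zeta)}\ell=\frac{1-x^g}{1-x}+O(\eta).$$

By the mean value theorem, the fraction on the right lies strictly between $g$ and $gx^{g-1}$. The margins are uniform on compact subsets of $(0,1)$. Taking $\eta$ small proves (A.8).

*Step 5: Restarting does not change the law of the large atoms.* Let $\varphi$ be a test function on $\Delta_n$. We claim that, uniformly over $t\le t_1$ with $c(t)\le g\ell$,

$$G(C)I_n(\varphi)-o(1)\le u^{-\kappa(n-1)}Q_{t,\lambda}N(\varphi,Cu;\cdot)\le\frac{I_n(\varphi)}{G(C)}+o(1). \tag{A.9}$$

Such $t$ are early, with $\delta=1-g$. On $B$ we have $N(\varphi,Cu;F^t)\le N(\varphi,2Cu;F)$. The upper bound follows from (A.4), (A.6), and Proposition 2(ii), on letting $\eta\downarrow0$.

For the lower bound, let $n\ge2$ and suppose that $N(\varphi,Cu;F)>0$. Then $n$ atoms, with sizes bounded away from zero, carry mass greater than $1-Cu$. For large $\lambda$ the leftmost of them is located at $\zeta$, and $q\in[\varepsilon,1-\varepsilon]$ for some $\varepsilon$ depending on $\varphi$. By the lower bound in (A.8), $c(\zeta)>c(t)$, and so $\zeta>t$. Hence, outside an event of negligible probability,

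$$N(\varphi,Cu;F)\le N(\varphi,Cu;F^t)\mathbf 1_B .$$

For $n=1$, the same inequality holds outside an event of probability $o(1)$, by (A.4). Now (A.6) and Proposition 2(ii) give the lower bound.

Both sides of (A.9) are monotone and linear in $\varphi$. The bounds are therefore uniform over any family of test functions that is compact in the supremum norm and has a common compact support.

*Step 6: The equation.* Let $n\ge2$, and let $\varphi$ be a symmetric test function on $\Delta_n$. Put

$$\varphi_q(y)=\varphi(1-q,\,qy)\quad(y\in\Delta_{n-1}),\qquad u'=u(\lambda')=uq^{g-1}.$$

Let $\varphi^+$ be a symmetric test function that strictly exceeds $\varphi$ on the support of $\varphi$. There is $C'\ge C$ such that, for large $\lambda$,

$$\begin{aligned}N(\varphi,Cu;F)&\le nN(\varphi^+_q,C'u';F^\zeta),\\ nN(\varphi_q,Cu';F^\zeta)&\le N(\varphi^+,2Cu;F).\end{aligned} \tag{A.10}$$

Terms involving $F^\zeta$ are read as zero when $q=0$. For the first inequality, remove the leftmost of the $n$ atoms. The others leave mass less than $Cu/q\le C'u'$ in $F^\zeta$. For the second, adjoin the atom at $\zeta$. The resulting $n$ atoms leave mass less than $Cu+qCu'\le2Cu$ in $F$. In both cases the vector of proportions differs from $(1-q,qy)$ by $O(u)$, which is absorbed by passing to $\varphi^+$.

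Define the measure $K_{\lambda,C}(dq)=u^{-\kappa}Q_\lambda(R_\zeta\in dq)$ on $(0,1)$. The upper bound in (A.8) allows us to apply (A.9) to $Q_{\zeta,\lambda'}$. Take expectations in (A.10), using (A.3), (A.9), and Proposition 2(ii). For $n=2$, the second inequality gives

$$\limsup_{\lambda\to\infty}\ 2\int\varphi(1-q,q)\,K_{\lambda,C}(dq)\le I_2(\varphi^+)/G(C).$$

So $K_{\lambda,C}$ has a vague limit $K_C$ along some sequence $\lambda\to\infty$, and the measures $K_C$ are locally bounded uniformly in $C\ge1$. For a measure $K$ on $(0,1)$, write

$$J_n(\varphi,K)=n\int q^{\kappa(g-1)(n-2)}I_{n-1}(\varphi_q)\,K(dq).$$

For general $n$, the two inequalities (A.10) give

$$G(C)^2I_n(\varphi)\le J_n(\varphi^+,K_C),\qquad G(C)\,J_n(\varphi,K_C)\le I_n(\varphi^+).$$

Let $K$ be a vague limit point of $K_C$ as $C\to\infty$, and then let $\varphi^+$ decrease to $\varphi$. We obtain

$$J_n(\varphi,K)=I_n(\varphi) \tag{A.11}$$

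for every $n\ge2$ and every symmetric test function $\varphi$.

For $n=2$, this says that $K$ plus its reflection about $1/2$ has density $a_\infty\{q(1-q)\}^{-1-\kappa}$. Hence

$$K(dq)=a_\infty\,\omega(1-q)\{q(1-q)\}^{-1-\kappa}\,dq,\qquad0\le\omega\le1.$$

The change of variables $z=(1-q,qy)$ has Jacobian $q^{n-2}$. It shows that $J_n(\varphi,K)$ is the integral $I_n$ of the function

$$z\mapsto n\,\varphi(z)\,\omega(z_1)(1-z_1)^{\kappa g(n-2)}.$$

Symmetrizing in (A.11) gives (4). ∎

### A.4 Proof of Theorem 1

The two assertions are equivalent by Proposition 1. Suppose that they fail, so that (4) holds. For $n\ge3$, put $j_n(y)=\omega(y)(1-y)^{\kappa g(n-2)}$. Apply $\partial^2/\partial y_1\partial y_2$ to (4) in the sense of distributions, with $y_n=1-y_1-\dots-y_{n-1}$. This gives $j_n''=0$, so $j_n$ is affine almost everywhere.

Since $0\le j_n(y)\le(1-y)^{\kappa g}$, this affine function vanishes at 1. Then (4) forces $j_n(y)=(1-y)/(n-1)$. Consequently

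$$(1-y)^{\kappa g}=j_4(y)/j_3(y)=2/3$$

for almost every $y\in(0,1)$, which is impossible. ∎

### A.5 Proof of Proposition 4

We first show that there are no $\pi_m\in\mathscr S$ and base measures $P_{0,m}$ for which the law of $(X_1,\dots,X_n)$ converges weakly, for every $n$, to its law under $(\pi,P_0)$. If there were, then $n=1$ would give $P_{0,m}\to P_0$. Along a subsequence, $\pi_m\to\pi^*\in\overline{\mathscr S}$. By Kingman's correspondence the partitions converge, and so the labeled samples converge to those of $(\pi^*,P_0)$. Since $P_0$ is diffuse, the ties in such a sample reveal its partition. Hence $\pi^*=\pi$, contrary to Theorem 1. Weak convergence of priors implies weak convergence of samples, so this proves the last assertion.

If (ii) failed, then we could choose, for each $m$, a stick-breaking model within distance $1/m$ at sample size $m$. The laws of $(Y_1,\dots,Y_n)$ would converge for every $n$. Dividing characteristic functions by that of the normal noise, so would the laws of $(X_1,\dots,X_n)$. We have just excluded this.

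If (i) failed, then the partition laws would converge for every $n$ in the same way, and $\pi$ would belong to $\overline{\mathscr S}$. Both distances are nondecreasing in $n$, which gives the statements for all $n\ge n_0$. ∎

### A.6 Proof of Theorem 2

The gamma and stable cases have the stated representation (Sethuraman 1994; Perman et al. 1992). For the converse, write the weights as the rearrangement $p$ of $(V,(1-V)y)$, where $V=V_1$ is independent of the normalized remainder $y$. Put $W=V/(1-V)$. Let $\xi$ be a Poisson process with intensity $\nu$, and let $G$ be the distribution function of its sum $T$.

**Case (B1).** We first recover the scale of the jumps from the weights. Choose $x_n\to0$ with $\bar\nu(x_n)\ge2^n$ and

$$x^\delta\bar\nu(x)\le(1+1/n)\,x_n^\delta\bar\nu(x_n)\qquad\text{for }x_n\le x\le1.$$

Define

$$S(\xi)=\inf\Big\{c>0:\limsup_n\frac{\xi[cx_n,\infty)}{\bar\nu(x_n)}<1\Big\}.$$

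By Chebyshev's inequality and the Borel–Cantelli lemma, the ratio tends to 1 for $c=1$, and its upper limit is at most $c^{-\delta}$ for $c>1$. So $S(\xi)=1$ almost surely. The functional $S$ is homogeneous of degree one under dilations, and is unchanged when a point is removed.

We may therefore take $\xi=p/S(p)$. Then $\xi=\xi'+\delta_{WT'}$, where $\xi'=y/S(y)$ has sum $T'$ and is independent of $W$. The Mecke formula gives, for $H\ge0$,

$$\mathrm EH(WT',\xi')\le\mathrm E\int H(x,\xi)\,\nu(dx). \tag{A.12}$$

Fix $I=[b_1,b_2]\subset(0,\infty)$ and $s<b_1$. Let $E_s$ be the set of configurations with one point in $I$ and the other points summing to at most $s$. Then $\Pr(\xi\in E_s)=\nu(I)G(s)$. Choose $w_0>0$ with $\Pr(W\ge w_0)>0$. By (A.12),

$$\Pr(W\ge w_0)\Pr(\xi'\in E_s)\le\bar\nu(w_0b_1)\,\nu(I)G(s).$$

If $\xi\in E_s$ but $WT'\notin I$, then $\xi'\in E_s$ and $W\le s/b_1$. This has probability $o(G(s))$ as $s\to0$. Hence

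$$\Pr(WT'\in I,\ T'\le s)=\{\nu(I)-o(1)\}\,G(s). \tag{A.13}$$

By (A.12), the law of $(WT',T')$ has the form $\mu_t(dx)\,G(dt)$ with $\mu_t\le\nu$. By independence, $\mu_t$ is a multiple of the law of $tW$. Equation (A.13) says that $\nu(I)-\mu_t(I)\to0$ in mean when $t$ is drawn from the law of $T$ given $T\le s$.

Put $M(z)=z^{-1}\int_{(0,z]}x\,\nu(dx)$. This function is unbounded near zero, since otherwise $\bar\nu(x)=O(\log(1/x))$. For $z<s$, the Mecke formula gives

$$sG(s)\ge\mathrm E[T;T\le s]\ge zM(z)\,G(s-z).$$

Choose $z_n,s_n\to0$ with $s_n/z_n\to\infty$ and $s_n/z_n=o(M(z_n))$. For each $c>0$, conditionally on $T\le cs_n$, the ratio $T/(cs_n)$ then tends to 1 in probability.

By a diagonal argument over $I$, there are $t_n\sim s_n$ and $t_n'\sim cs_n$ such that $\mu_{t_n}\to\nu$ and $\mu_{t_n'}\to\nu$ vaguely. But $\mu_{t_n'}$ is proportional to the dilation of $\mu_{t_n}$ by $t_n'/t_n$. Thus every dilation of $\nu$ is proportional to $\nu$. It follows that $\bar\nu$ is a power, so $\nu$ is stable.

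**Case (B2).** Here $\psi(z)\sim\theta\log z$. Also $\sup_x\nu[x,2x]<\infty$, because $\nu[x,2x]\le e^2\psi'(1/x)/x$.

Let $\nu_v(dx)=e^{-vx}\nu(dx)$ for $0\le v<\infty$, and $\nu_\infty(dx)=\theta x^{-1}e^{-x}dx$. Let $\psi_v$ be the corresponding Laplace exponent, and $\pi_v$ the law of the ranked normalized weights. Since $\psi_v(vz)\to\theta\log(1+z)$ as $v\to\infty$, the map $v\mapsto\pi_v$ is weakly continuous on $[0,\infty]$.

*Step 1: The law of the remainder.* Suppose, more generally, that $p$ has law $\int\pi_v\,m(dv)$ for a probability measure $m$ on $[0,\infty]$. Put

$$\phi_w(x)=e^{-w(1-x)/x},\qquad\Phi_w(p)=\sum_i\phi_w(p_i),\qquad Z(w)=\mathrm E\Phi_w(p).$$

Let $p^{(i)}$ be the normalized sequence left after deleting $p_i$. For bounded continuous $H$, the Mecke formula gives

$$\begin{aligned}\mathrm E\sum_i\phi_w(p_i)H(p^{(i)})&=\iint e^{-\psi_v(w/x)}\,\pi_{v+w/x}(H)\,\nu_v(dx)\,m(dv)\\&=Z(w)\int\pi_z(H)\,m_w(dz).\end{aligned} \tag{A.14}$$

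Here $m_w$ is the probability measure induced by $z=v+w/x$.

Choose $b_0>0$ with $\Pr(b_0\le W\le2b_0)>0$. Another application of the Mecke formula gives

$$\Pr(b_0\le W\le2b_0)\,\mathrm E\Phi_w(y)\le\int\mathrm E_v\big\{\nu_v[b_0T,2b_0T]\,\Phi_w(p)\big\}\,m(dv)=O(Z(w)), \tag{A.15}$$

where $\mathrm E_v$ refers to the intensity $\nu_v$.

On the left of (A.14), the atom $V$ contributes $\mathrm E\phi_w(V)\,\mathrm EH(y)$. Since $\phi_w((1-V)x)\le e^{-wW}\phi_w(x)$, (A.15) shows that the other atoms contribute $o(Z(w))$ as $w\to\infty$. Taking $H=1$ gives $\mathrm E\phi_w(V)\sim Z(w)$. Therefore $y$ has law $\int\pi_z\,m'(dz)$, for every weak limit point $m'$ of $m_w$ as $w\to\infty$.

*Step 2: The tail of $\nu$ is $O(x^{-\varepsilon})$ for some $\varepsilon>0$.* Suppose not, and take $m=\delta_0$. Choose $x_n\ge n^2$ such that $x^{1/n}\bar\nu(x)\le2x_n^{1/n}\bar\nu(x_n)$ on $[1,x_n]$. Put $w_n=x_n/n$ and $d=\theta/2$. Then $w_n^{-d}=o(\bar\nu(x_n))$. Since $e^{-\psi(z)}=O(\min(1,z^{-d}))$,

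$$Z(w_n)=O\Big(w_n^{-d}\int_0^{w_n}x^{d-1}\bar\nu(x)\,dx\Big)=O(\bar\nu(x_n)).$$

On the other hand, $Z(w_n)\,m_{w_n}[0,1/n]\ge e^{-\psi(1)}\bar\nu(x_n)$. So some limit point $m'$ has an atom at zero, and $\mathrm E\Phi_w(y)\ge m'\{0\}Z(w)$ for all $w$.

Let $k(x)=\sup_{t\ge x}\nu[b_0t,2b_0t]$, which is bounded and tends to zero at infinity. The integral in (A.15) is at most

$$\int k(x)\,e^{-\psi(w/x)}\,\nu(dx).$$

At $w=w_n$, any bounded range of $x$ contributes $O(w_n^{-d})=o(Z(w_n))$. Hence $\mathrm E\Phi_{w_n}(y)=o(Z(w_n))$, a contradiction.

*Step 3: After finitely many sticks, the remainder has law $\pi_\infty$.* For $m\ne\delta_\infty$, put

$$U_m(x)=\int_{[x,\infty)}\int_{[0,\infty)}e^{-vt}\,m(dv)\,\nu(dt).$$

Since $\psi_v\le\psi$ for finite $v$,

$$m_w[0,z]\le U_m(w/z)/Z(w),\qquad Z(w)\ge e^{-\psi(w/x)}U_m(x).$$

Suppose that $U_m(x)=O(x^{-s})$ at infinity, with $s\ge\varepsilon$. A fixed small $x$ gives $Z(w)\ge w^{-\theta-o(1)}$. So $m'=\delta_\infty$ if $s>\theta$, or if $U_m$ eventually vanishes.

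Otherwise, put $s'=s-\varepsilon/2$, and choose $w_n\to\infty$ such that $x^{s'}U_m(x)\le2w_n^{s'}U_m(w_n)$ for $x\ge w_n$. Then

$$m_{w_n}[0,z]\le2e^{\psi(1)}z^{s'}\qquad(z\le1).$$

A limit point $m'$ therefore has Laplace transform $O(x^{-s'})$. By Step 2, $U_{m'}(x)=O(x^{-s-\varepsilon/2})$.

Start from $m=\delta_0$ and $s=\varepsilon$, and remove the sticks one at a time. After finitely many steps we reach weights $p$ with mixing measure $m\ne\delta_\infty$ whose remainder $y$ has law $\pi_\infty$.

*Step 4: Identification of $\nu$.* Under $\pi_\infty$, a given partition with block sizes $n_1,\dots,n_k$, summing to $n$, has probability $\theta^k\Gamma(\theta)\prod_j\Gamma(n_j)/\Gamma(\theta+n)$. In a sample from the weights $p$ of Step 3, at most one block comes from the atom $V$. Their partition probabilities thus have the form

$$\Pi(n_1,\dots,n_k)=\theta^k\prod_j\Gamma(n_j)\,\Big\{\alpha_n+\sum_j\beta_n(n_j)\Big\},$$

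for some constants $\alpha_n$ and functions $\beta_n$. Consequently

$$\theta^2\,\Pi(2,2)-2\theta\,\Pi(2,1,1)+\Pi(1,1,1,1)=0. \tag{A.16}$$

Under $\pi_v$, the partition probabilities are

$$\frac1{\Gamma(n)}\int_0^\infty z^{n-1}e^{-\psi_v(z)}\prod_j\big|\psi_v^{(n_j)}(z)\big|\,dz,$$

by the Mecke formula (see Pitman 2003). Hence the left side of (A.16) equals

$$\frac16\iint z^3e^{-\psi_v(z)}\big\{\theta\psi_v''(z)+\psi_v'(z)^2\big\}^2\,dz\,m(dv).$$

Since $m\ne\delta_\infty$, there is a finite $v$ with $\theta\psi''+(\psi')^2=0$ on $(v,\infty)$. By analyticity, $\psi'(z)=\theta/(z+b)$ for all $z>0$ and some constant $b$. Finiteness of $\psi$ forces $b>0$. Thus $\nu(dx)=\theta x^{-1}e^{-bx}dx$. ∎
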